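# Tight Regret Bounds for Learning from the Consistency Set in Inverse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In noiseless inverse optimization (IO), the demonstrations confine the expert's parameter to a convex cone, the *consistency set*. Scenario programs, the incenter and the circumcenter all use the data only through this cone. We ask whether anything is lost by doing so. For the probability of missing the expert's action, the incenter is known to be minimax optimal. For regret, we show that a factor of order $\sqrt d$ is lost, where $d$ is the number of parameters. Given $T\ge d$ demonstrations, every learner that sees only the consistency set has worst-case regret $\Omega(d/T)$, whereas the minimax rate is $\Theta(\sqrt d/T)$. The gap already occurs with four actions per context, and it is caused by comparisons that are logically redundant. With two actions it disappears: the Gaussian centroid of the consistency set is optimal, although the incenter is not. Finally, one perceptron pass on top of the incenter restores the missing information. The resulting policy attains the optimal mismatch and the optimal regret simultaneously, with high probability.

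## 1 Introduction

Our setting is the forward problem

$$a_\theta(s)\in\mathcal A_\theta(s):=\operatorname*{argmax}_{a\in\mathbb A(s)}\ \langle\theta,\psi(s,a)\rangle, \tag{1}$$

in which the context $s$ has an unknown law $\mathbb P_{\mathcal S}$, while the feasible sets $\mathbb A(s)$ and the features $\psi(s,a)\in\mathbb R^d$ are known. An expert solves (1) with an unknown parameter $\theta^\star$. A learner receives $D_T=\{(s_t,a_t^\star)\}_{t=1}^T$, with i.i.d. contexts and $a_t^\star=a_{\theta^\star}(s_t)$, and returns a possibly randomized policy $\pi$. The policy is assessed on a fresh context by

$$
\begin{aligned}
&\text{Action-level mismatch:} &&\mathrm{Mis}(\pi):=\mathbb P\big(\pi(s)\ne a_{\theta^\star}(s)\big),\\
&\text{Regret:} &&\mathrm{Reg}(\pi):=\mathbb E\,\big\langle\theta^\star,\psi(s,a_{\theta^\star}(s))-\psi(s,\pi(s))\big\rangle .
\end{aligned}
$$

The central object in this problem is the consistency set $\mathcal C_T$, the cone of parameters that rationalize all demonstrations. Fatemi et al. (2026) show that its incenter has mismatch and regret $\mathcal O(d/T)$, and that this mismatch is minimax optimal. They also prove a matching regret lower bound for estimators that optimize a linear functional over a slice of $\mathcal C_T$.

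These results concern which point of $\mathcal C_T$ to choose. We ask a question that comes earlier:

> *Does the consistency set retain everything that is useful in the demonstrations?*

There is good reason to expect so. The indicator of $\mathcal C_T$ is the likelihood function of $\theta$, and every comparison between actions that it omits is a logical consequence of those it retains. Nevertheless, the answer is no. Our contributions are as follows.

**(i) Regret upper bounds.** We correct the incenter by one perceptron pass and obtain mismatch $\mathcal O(d/T)$ together with regret $\mathcal O(\sqrt d/T)$, with high probability (Theorem 2.2). When each context has two actions, the consistency set alone yields regret $\mathcal O(\sqrt d/T)$ (Theorem 2.3).

**(ii) Regret lower bounds.** Our main result is that every learner based on $\mathcal C_T$ has worst-case regret $\Omega(d/T)$, even if it is randomized and may output any policy (Theorem 3.2). Four actions per context suffice once $T\ge4d\log d$. With $\mathcal O(d)$ actions, the bound also covers learners that see the cone of each demonstration separately.

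**(iii) Cumulative regret.** In the online protocol, the best cumulative regret obtainable from the consistency set lies between $\Omega(d)$ and $\mathcal O(d\log d)$, for every horizon $T\ge d$ (Propositions 2.4 and 3.4). Thus, in the rate $d\log(T/d)$ of Fatemi et al., the factor $d$ is forced by the consistency set, while the growth in $T$ is not.

### 1.1 Related work

**Generalization in IO.** The closest work is Fatemi et al. (2026), which builds on the scenario theory of Campi and Garatti (2008). Their regret lower bound covers monotone transforms of linear objectives, and it has the merit of using one instance for all $T$. Ours is a minimax bound over a much larger class. This class contains every scenario objective, the incenter (Zattoni Scroccaro et al., 2025), and the circumcenter (Besbes et al., 2025).

**Online learning.** The adversarial cumulative regret was reduced from $\mathcal O(\sqrt T)$ (Bärmann et al., 2017) to $\mathcal O(d\log T)$ (Gollapudi et al., 2021; Sakaue et al., 2025), then to $\mathcal O(d)$ (Dewasurendra, 2026; Cai et al., 2026), and finally to the optimal $\mathcal O(\sqrt d)$ (Sakaue, 2026; Gupta et al., 2026; Zhou, 2026). The offline regret rate $\sqrt d/T$, taken alone, follows from the last results by online-to-batch conversion. A regret bound does not control mismatch, however. Theorem 2.2 controls both, with small constants and without using those algorithms. Proposition 2.4 combines padded volumes (Liu et al., 2021; Gollapudi et al., 2021) with optimality tests at several scales, as in Dewasurendra (2026).

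**Supervised learning.** Our correction is a structured perceptron (Collins, 2002) that takes the incenter's action as a hint. Paying only for incorrect hints is the principle of optimistic online learning (Rakhlin and Sridharan, 2013). The Gaussian centroid is, up to scale, the Bayes point of Herbrich et al. (2001).

**Likelihood-based inference.** Robins and Ritov (1997) showed, in a missing-data model, that methods which ignore the design can fail where other methods succeed. Theorem 3.2 is a phenomenon of this kind in a noiseless, finite-dimensional problem.

**Table 1.** Worst-case expected regret under Assumption 1, for $T\ge d\ge3$ and finite action sets.

| Learners | Metric | Upper bound | Lower bound |
|---|---|---|---|
| Incenter | Offline | $\mathcal O(d/T)$ (Fatemi et al.) | $\Omega(d/T)$, two actions (Example 1) |
| Based on $\mathcal C_T$ | Offline | $\mathcal O(d/T)$ (Fatemi et al.) | $\Omega(d/T)$ (Theorem 3.2) |
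| Based on $\mathcal C_T$, two actions | Offline | $\mathcal O(\sqrt d/T)$ (Theorem 2.3) | $\Omega(\sqrt d/T)$ (Proposition 3.1) |
| Unrestricted | Offline | $\mathcal O(\sqrt d/T)$, with optimal mismatch (Theorem 2.2) | $\Omega(\sqrt d/T)$ (Proposition 3.1) |
| Based on $\mathcal C_t$ | Cumulative | $\mathcal O(d\log d)$ (Proposition 2.4) | $\Omega(d)$ (Proposition 3.4) |
| Unrestricted | Cumulative | $\mathcal O(\sqrt d)$ (Sakaue, 2026) | $\Omega(\sqrt d)$ (Sakaue et al., 2025) |

### 1.2 Problem terminology

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $[k]=\{1,\dots,k\}$. As in Fatemi et al., the maxima in (1) are attained and the expert's optimal action is unique. Policies and tie-breaking rules are assumed measurable.

**Assumption 1 (Normalization).** We have $\|\theta^\star\|\le1$, and $\|\psi(s,a)-\psi(s,a')\|\le1$ for all $s$ and all $a,a'\in\mathbb A(s)$.

This assumption holds throughout, and it gives $\mathrm{Reg}(\pi)\le\mathrm{Mis}(\pi)$. The suboptimality loss, the cone of one demonstration, and the consistency set are

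$$\ell^{\rm sub}_\theta(s,a):=\max_{a'\in\mathbb A(s)}\langle\theta,\psi(s,a')-\psi(s,a)\rangle,\qquad \mathcal K_t:=\{\theta:\ell^{\rm sub}_\theta(s_t,a_t^\star)=0\},\qquad \mathcal C_T:=\bigcap_{t\le T}\mathcal K_t .$$

The incenter $\hat\theta^{\rm in}_T$ minimizes $\|\theta\|^2$ subject to $\langle\theta,g\rangle\ge\|g\|$ for all observed differences $g=\psi(s_t,a_t^\star)-\psi(s_t,a)$. These constraints say exactly that $\theta+\mathbb B\subseteq\mathcal C_T$. They are feasible when $\operatorname{int}\mathcal C_T\neq\emptyset$, which always holds for finite action sets.

**Definition 1.1 (Set-based and cone-based learners).** A learner is *set-based* if its policy depends on $D_T$ only through $\mathcal C_T$. It is *cone-based* if its policy depends on $D_T$ only through $(\mathcal K_1,\dots,\mathcal K_T)$. Either kind may use randomness and may know $T$ and the forward model. Its policy sees the entire test context and need not be greedy for any parameter.

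Every set-based learner is cone-based. The incenter, the circumcenter, centroids and random samples of $\mathcal C_T$ are set-based. So is the minimizer of any fixed objective over $\mathcal C_T\cap\Theta$, for any fixed domain $\Theta$. Bagging these estimators, or voting among them across subsamples, gives cone-based learners.

In the online protocol, the learner applies its policy for $D_{t-1}$ to $s_t$, plays $a_t$, and then observes $a_t^\star$. We write $r_t:=\langle\theta^\star,\psi(s_t,a_t^\star)-\psi(s_t,a_t)\rangle$ and $R_T:=\sum_{t\le T}r_t$.

## 2 Regret Guarantees

We first give a learner that is optimal for both metrics. We then examine what can be achieved from the consistency set alone.

### 2.1 Simultaneous mismatch and regret upper bound

Let $n=\lfloor T/2\rfloor\ge1$, and let $\pi^{\rm in}$ be a greedy policy for the incenter of the first $n$ demonstrations. We use the next $n$ demonstrations to learn when to overrule it. Start from $w_{n+1}=0$ and, for $t=n+1,\dots,2n$, set

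$$
\pi_t(s):=\begin{cases}\pi^{\rm in}(s)&\text{if }\ell^{\rm sub}_{w_t}(s,\pi^{\rm in}(s))\le1,\\ a_{w_t}(s)&\text{otherwise,}\end{cases}
\qquad
w_{t+1}:=w_t+\psi(s_t,a_t^\star)-\psi(s_t,\pi_t(s_t)). \tag{2}
$$

The *corrected incenter policy* $\hat\pi$ draws $t$ uniformly from $\{n+1,\dots,2n\}$ and plays $\pi_t(s)$. Each step of (2) takes two forward solves and $\mathcal O(d)$ further operations. The update uses the comparison with the action actually played, whether or not that comparison shapes $\mathcal C_T$.

**Lemma 2.1 (From mistakes to regret).** *Suppose $\pi^{\rm in}$ errs on $M$ of the contexts $s_{n+1},\dots,s_{2n}$. Then the actions $\pi_t(s_t)$ include at most $4M$ errors, and their total regret is at most $\sqrt{3M}$.*

The lemma is deterministic and holds for any base policy. For the incenter, $M$ is of order $d$, which leads to the following result. Both proofs are in Appendix B.1.

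**Theorem 2.2 (Corrected incenter).** *Assume $\operatorname{int}\mathcal C_n\ne\emptyset$ almost surely. Then*

$$\mathbb E\,\mathrm{Mis}(\hat\pi)\le\frac{4d}{n},\qquad \mathbb E\,\mathrm{Reg}(\hat\pi)\le\frac{\sqrt{3\min\{d,n\}}}{n}.$$

*Moreover, for $\beta\in(0,1)$, with probability at least $1-\beta$ over $D_T$,*

$$\mathrm{Mis}(\hat\pi)\le\frac{32d+42\log(4/\beta)}{n},\qquad \mathrm{Reg}(\hat\pi)\le\frac{7\sqrt d+10\log(4/\beta)}{n}.$$

### 2.2 Two-action upper bound

For $Z\sim\mathcal N(0,I_d)$, define the *Gaussian centroid*

$$\hat\theta^{\rm G}_T:=\mathbb E[Z\mid Z\in\mathcal C_T].$$

This estimator is deterministic, consistent with the data, and set-based.

**Theorem 2.3 (Two actions).** *If $|\mathbb A(s)|\le2$ for all $s$, then, under any tie-breaking rule,*

$$\mathbb E\,\mathrm{Reg}\big(a_{\hat\theta^{\rm G}_T}\big)\le\frac{4\sqrt d}{T+1}.$$

The proof, in Appendix B.2, writes the centroid as a nonnegative combination of the facet normals of the cone. Every leave-one-out error contributes a coefficient of at least $1/4$, while the centroid has norm at most $\sqrt d$. The choice of center matters, as the next example shows.

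**Example 1 (The incenter with two actions).** Let $k=d-2\ge1$ and $T\ge\max\{2d,10\}$. Denote the standard basis by $e_0,\dots,e_k,f$, and set

$$\theta^\star=e_0,\qquad z=\tfrac12e_0+\sum_{j\in[k]}e_j,\qquad g_j=e_0-e_j,\qquad g_\pm=\frac{z}{3d^2}\pm f .$$

Each of these vectors $g$ defines a context with features $\{g/2,0\}$, in which the expert picks $g/2$. Each $g_j$, $j\in[k]$, has probability $1/(T+1)$, and $g_+,g_-$ share the remaining mass equally.

Suppose the sample contains $g_+$, $g_-$, and exactly those $g_j$ with $j\in S$. Write $m=|S|$. By symmetry and the KKT conditions, the incenter is $\theta=\lambda z+\mu\sum_{j\in S}g_j$ with $\lambda,\mu\ge0$. The constraints for $g_\pm$ give $3d^2\le\langle\theta,z\rangle\le\lambda d$, so $\lambda\ge3d$. Also,

$$\langle\theta,g_j\rangle=-\lambda/2+m\mu+\mu\,\mathbf 1\{j\in S\}.$$

If $m=0$, all these scores are negative. If $m\ge1$, feasibility forces $\mu>0$, so the constraints for $S$ are tight: $(m+1)\mu=\lambda/2+\sqrt2$. Hence $\mu>3/2$, and every unseen $g_j$ has score $\sqrt2-\mu<0$.

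In both cases the incenter errs on every unseen context, at regret $1/2$. For a fixed $j$, the sample contains $g_\pm$ and omits $g_j$ with probability at least $e^{-1}-2(3/4)^T>1/4$. The expected regret is therefore at least $(d-2)/(8(T+1))$.

### 2.3 Cumulative regret upper bound

For $j\ge0$, let $\delta_j:=2^{-j}/d$ and $V_{t,j}:=(\mathcal C_{t-1}\cap\mathbb B)+\delta_j\mathbb B$, where $\mathcal C_0=\mathbb R^d$. At round $t$, an action $a$ *passes level $j$* if

$$\operatorname{vol}\{\theta\in V_{t,j}:\ell^{\rm sub}_\theta(s_t,a)\le\delta_j\}\ge\tfrac56\operatorname{vol}V_{t,j}.$$

Its *rank* is the first level in $\{0,\dots,t-1\}$ that it fails, or $t$ if there is none. The learner plays an action of largest rank. This rule is set-based.

**Proposition 2.4 (Horizon-free regret from the consistency set).** *For every sequence of contexts and every $T$, this rule satisfies $R_T\le192\,d\log(4d)+16$.*

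The proof is in Appendix B.3.

## 3 Tightness of the Guarantees

We give a lower bound for all learners, followed by a larger one for learners that rely on cones.

### 3.1 Minimax lower bound

The following bound adapts the coordinate construction of Sakaue et al. (2025) to i.i.d. contexts. Its proof is in Appendix B.4.

**Proposition 3.1 (Minimax regret).** *For every learner and all $d,T\ge1$, some instance with at most two actions per context has*

$$\mathbb E\,\mathrm{Reg}\ge\frac{\sqrt{\min\{d,T\}}}{2e(T+1)}.$$

Hence the expected regret in Theorem 2.2 is optimal up to constants, as is that in Theorem 2.3 for $T\ge d$. The mismatch in Theorem 2.2 is optimal by Fatemi et al. (2026, Proposition 3.1).

### 3.2 Set-based and cone-based lower bounds

**Theorem 3.2 (The consistency set loses a factor $\sqrt d$).** *Let $d\ge3$, $T\ge1$ and $k=\min\{\lfloor(d-1)/2\rfloor,T\}$. In each of the following cases, there are a forward model and a finite family of pairs $(\theta^\star,\mathbb P_{\mathcal S})$ on which every learner of the stated kind satisfies*

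$$\max_{(\theta^\star,\mathbb P_{\mathcal S})}\ \mathbb E\,\mathrm{Reg}\ \ge\ \frac{k}{40(T+1)}.$$

*(a) The learner is cone-based, and each context has at most $d+5$ actions.*

*(b) The learner is set-based, $T\ge4d\log d$, and each context has at most four actions.*

In the construction, the expert has one favorite coordinate, and each informative context is a duel between the favorite and a rival. The expert's action has a close competitor. The comparison with that competitor rules out the rival, and it makes the comparisons that identify the favorite redundant. The cones thus record who lost each duel, but not who won.

*Proof.* **The forward model.** Let $e_0,\dots,e_k,f_1,\dots,f_k$ be distinct standard basis vectors of $\mathbb R^d$. A context is a finite set of vectors, its actions are its elements, and $\psi(s,a)=a/7$.

For distinct $i,j\in\{0,\dots,k\}$, $c\in[k]$ and $\sigma\in\{\pm1\}$, define

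$$
\begin{aligned}
x&=2e_i-e_j+2\sigma f_c, &\qquad y&=2e_i+\sigma f_c,\\
x'&=2e_j-e_i-2\sigma f_c, & y'&=2e_j-\sigma f_c .
\end{aligned}
$$

In case (b), the *duel* $s(i,j,c,\sigma)$ is $\{x,y,x',y'\}$. In case (a), it also contains $x-e_l$ and $x'-e_l$ for $l=0,\dots,k$, so it has $2k+6\le d+5$ actions. Call $x$, $y$ and the $x-e_l$ the *$i$-side*, and call the other actions the *$j$-side*. Exchanging $i$ with $j$ and negating $\sigma$ exchanges primed and unprimed vectors, so

$$s(i,j,c,\sigma)=s(j,i,c,-\sigma). \tag{3}$$

The model also contains an *idle* context $\{0\}$ and *base* contexts $\{e_l,0\}$ for $l=0,\dots,k$. Every action has norm at most $\sqrt{12}<7/2$, so the features satisfy Assumption 1.

With $h=\sigma f_c-e_j$, we have

$$x-y=h,\qquad x-y'=3h+2e_i,\qquad x-x'=4h+3e_i+e_j. \tag{4}$$

Let $Q=\{\theta:\langle\theta,e_l\rangle\ge0\text{ for }l=0,\dots,k\}$, and let $\mathcal K$ be the cone of parameters for which $x$ is optimal in the duel. By (4),

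$$\mathcal K\cap Q=Q\cap\{\theta:\langle\theta,h\rangle\ge0\}. \tag{5}$$

The right-hand side does not involve $i$. In case (a), the comparisons of $x$ with $x-e_l$ give $\mathcal K\subseteq Q$, so (5) describes $\mathcal K$ itself.

**The instances.** An instance is indexed by an ordering $(u,v_1,\dots,v_k)$ of $\{0,\dots,k\}$ and by signs $\sigma_1,\dots,\sigma_k$. With $\eta=1/(4\sqrt k)$, put

$$\vartheta=e_u+\eta\sum_{l=0}^ke_l+2\eta\sum_{c=1}^k\sigma_cf_c,\qquad\theta^\star=\vartheta/\sqrt2 .$$

Since $\|\vartheta\|^2=(1+\eta)^2+5k\eta^2\le30/16$, we have $\|\theta^\star\|\le1$.

The expert's action is unique in every context of the model. This is clear for idle and base contexts. For a duel, (3) lets us assume $\sigma=\sigma_c$.

- If $j\ne u$, then $\langle\vartheta,h\rangle=\eta>0$ and all $\langle\vartheta,e_l\rangle>0$. By (4), $x$ is the unique optimum.
- If $j=u$, the $\vartheta$-scores of $y',x',y,x$ are $2$, $2-3\eta$, $4\eta$ and $5\eta-1$. Subtracting $e_l$ lowers a score, so $y'$ is the unique optimum.

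The law $\mathbb P_{\mathcal S}$ gives mass $p=1/(T+1)$ to each of the duels

$$s^c:=s(u,v_c,c,\sigma_c),\qquad c\in[k].$$

The remaining mass goes to the idle context in case (a), and is spread evenly over the base contexts in case (b). In $s^c$ the expert picks $x$. By (4),

$$\text{every action on the }v_c\text{-side of }s^c\text{ has regret at least }\frac{2}{7\sqrt2}>\frac15. \tag{6}$$

**Twin instances.** Fix $c\in[k]$. The *$c$-twin* of an instance is obtained by exchanging $u$ with $v_c$ and negating $\sigma_c$. This is an involution on the family, with two properties.

First, by (3), the context $s^c$ is the same in the two twins, with the roles of its sides exchanged. By (6), the regrets of any action of $s^c$ in the two instances sum to at least $1/5$.

Second, for $b\ne c$, the vector $h_b:=\sigma_bf_b-e_{v_b}$ is the same in the two twins, although the context $s^b$ is not.

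Couple the two samples by drawing the same sequence of duel indices, base contexts and idle contexts. Let $E_c$ be the event that duel $c$ is never drawn. In case (b), let $E_c$ also require that every base context is drawn. On $E_c$, the learner receives the same input in the two twins:

- In case (a), (5) shows that duel $b\neq c$ has cone $Q\cap\{\langle\theta,h_b\rangle\ge0\}$ in both. The idle context has cone $\mathbb R^d$.
- In case (b), the cones of the base contexts intersect in $Q$. By (5), in both twins,
$$\mathcal C_T=Q\cap\{\theta:\langle\theta,h_b\rangle\ge0\text{ for every drawn duel }b\}.$$

Give the learner the same randomness in both instances. On $E_c$, it then plays the same action at $s^c$. The contributions of $s^c$ to the two expected regrets therefore sum to at least $p\,\mathbb P(E_c)/5$. Averaging over the family and summing over $c$, we find that

$$\text{the average of }\mathbb E\,\mathrm{Reg}\text{ over the family is at least }\frac p{10}\sum_{c=1}^k\mathbb P(E_c). \tag{7}$$

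**The probability of $E_c$.** In case (a), $\mathbb P(E_c)=(1-p)^T\ge e^{-1}$. In case (b), we have $kp\le1/2$ and $k+1\le2d/3$. Some base context is therefore missed with probability at most

$$(k+1)\exp\Big(-\frac{T}{2(k+1)}\Big)\le\frac{2d}3\,d^{-3}\le\frac2{27}.$$

In both cases $\mathbb P(E_c)\ge e^{-1}-2/27>1/4$, and (7) gives the claim. ∎

Together with the incenter bound of Fatemi et al., Theorem 3.2 shows that the minimax regret of set-based learners, and also of cone-based learners, is $\Theta(\min\{1,d/T\})$ for finite action sets. In particular, when $d\ge T$ their worst-case regret is bounded below by a constant, while Theorem 2.2 gives $\mathcal O(1/\sqrt T)$.

**Remark 3.3 (Sufficiency).** If $\mathbb P_{\mathcal S}$ is known, the likelihood factorizes through $\mathcal C_T$, which is then a sufficient statistic. Theorem 3.2 does not contradict this, since there the unknown context law varies together with $\theta^\star$. The theorem does apply to every Bayesian learner whose prior makes $\theta^\star$ and $\mathbb P_{\mathcal S}$ independent and which acts on its posterior for $\theta^\star$. That posterior is the prior restricted to $\mathcal C_T$.

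### 3.3 Cumulative regret lower bound

The same family separates cone-based learners from unrestricted ones in the online protocol. The proof is in Appendix B.5.

**Proposition 3.4 (Cumulative regret of cone-based learners).** *Let $d\ge3$. For every cone-based learner and every $T$, some instance with i.i.d. contexts has*

$$\mathbb E\,R_T\ge\frac{\min\{\lfloor(d-1)/2\rfloor,T\}}{10e}.$$

Thus Proposition 2.4 is tight up to a factor $\log d$. No cone-based learner attains, even with i.i.d. contexts, the $\mathcal O(\sqrt d)$ regret that unrestricted learners attain against an adversary.

## 4 Limitations and Concluding Remarks

The consistency set is enough to make errors as rare as possible, up to constants. Making them as cheap as possible also requires comparisons that it discards. Several questions remain.

**Three actions.** The consistency set supports the optimal regret with two actions and fails to do so with four. We have not determined the rate for three.

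**A single parameter.** The policy in Theorem 2.2 is not greedy for one parameter. We do not know whether a single vector $\hat\theta$ can attain both optimal rates for general action sets.

**The online logarithm.** A factor $\log d$ separates Propositions 2.4 and 3.4.

**Computation.** Theorem 2.3 and Proposition 2.4 use exact centroids and volumes. They describe the information contained in the consistency set, and we make no claim about their running time.

## Appendix A: Background and Helpful Lemmas

**Lemma A.1** (Fatemi et al., 2026, Theorem 2.2 and Lemmas A.3 and A.6). *Assume $\operatorname{int}\mathcal C_n\ne\emptyset$ almost surely, and let $\pi^{\rm in}$ be greedy for $\hat\theta^{\rm in}_n$. Then $\mathbb E\,\mathrm{Mis}(\pi^{\rm in})\le d/(n+1)$. For $L>0$, we have $\mathrm{Mis}(\pi^{\rm in})\le2(d+L)/n$ with probability at least $1-e^{-L}$.*

The cited results require $n\ge d$ and $n\ge2(d+L)$, respectively. Outside those ranges, the bounds are trivial.

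**Lemma A.2 (Standard martingale Chernoff bounds).** *Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration, with conditional means $\mu_t$ given the past. For $L>0$, each of the following holds with probability at least $1-e^{-L}$:*

$$\sum_tX_t\le2\sum_t\mu_t+L,\qquad\qquad\sum_t\mu_t\le2\sum_tX_t+2L.$$

*Proof.* By convexity, the conditional expectation of $e^{\lambda X_t}$ is at most $\exp((e^\lambda-1)\mu_t)$. Hence $\mathbb E\exp\big(\lambda\sum X_t-(e^\lambda-1)\sum\mu_t\big)\le1$. Apply Markov's inequality with $\lambda=\pm1$, and use $e-1\le2$ and $1-e^{-1}\ge1/2$. ∎

**Lemma A.3 (A hazard-rate bound).** *Let $\rho(x)=e^{-x^2/2}q(x)$, where $q:\mathbb R\to[0,\infty)$ is log-concave. If $\int_0^\infty\rho>0$ and $\int_{\mathbb R}x\rho(x)\,dx\le0$, then $\int_0^\infty\rho\le4\rho(0)$.*

*Proof.* The function $\rho$ has mass on both sides of $0$, so $0$ is interior to the support of $q$. By concavity of $\log q$, there is an $\alpha\in\mathbb R$ with $\rho(x)\le\rho(0)e^{\alpha x-x^2/2}$ for all $x$.

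If $\alpha\le1$, then

$$\int_0^\infty\rho\le\rho(0)\sqrt e\int_{-1}^\infty e^{-y^2/2}dy\le\sqrt e\,\big(1+\sqrt{\pi/2}\big)\rho(0)\le4\rho(0).$$

If $\alpha>1$, then $\int_0^\infty x\rho\le\int_{-\infty}^0|x|\rho\le\rho(0)/\alpha^2$. Splitting the integral at $1/\alpha$ gives

$$\int_0^\infty\rho\le\rho(0)\int_0^{1/\alpha}e^{\alpha x}dx+\alpha\int_0^\infty x\rho\le\frac{e\,\rho(0)}\alpha\le4\rho(0).\qquad∎$$

## Appendix B: Proofs

### B.1 Proofs of Lemma 2.1 and Theorem 2.2

Let $g_t=w_{t+1}-w_t$. By (2), the action $\pi_t(s)$ maximizes $\langle w_t,\psi(s,a)\rangle+\mathbf 1\{a=\pi^{\rm in}(s)\}$ over $a\in\mathbb A(s)$. Comparing it with $a_t^\star$ gives

$$\langle w_t,g_t\rangle\le\mathbf 1\{\pi_t(s_t)=\pi^{\rm in}(s_t)\}-\mathbf 1\{a_t^\star=\pi^{\rm in}(s_t)\}.$$

Since $\|g_t\|\le1$, the increment $\|w_{t+1}\|^2-\|w_t\|^2=2\langle w_t,g_t\rangle+\|g_t\|^2$ is

- at most $3$ in the $M$ rounds where $\pi^{\rm in}$ errs;
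- at most $-1$ in the rounds where $\pi^{\rm in}$ is correct and $\pi_t$ errs;
- zero in all other rounds.

Let $N$ count the rounds of the second kind. Summing the increments gives $\|w_{2n+1}\|^2+N\le3M$. The number of errors is thus at most $M+N\le4M$. The total regret is

$$\sum_t\langle\theta^\star,g_t\rangle=\langle\theta^\star,w_{2n+1}\rangle\le\sqrt{3M}.$$

This proves Lemma 2.1.

For the theorem, note that $\pi_t$ is determined by $D_{t-1}$. Given $D_{t-1}$, its error indicator and its regret at $s_t$ have means $\mathrm{Mis}(\pi_t)$ and $\mathrm{Reg}(\pi_t)$. Summed over $t$, these means equal $n\,\mathrm{Mis}(\hat\pi)$ and $n\,\mathrm{Reg}(\hat\pi)$. Lemma A.1 gives $\mathbb EM\le\min\{d,n\}$. The expectation bounds now follow from Lemma 2.1 and Jensen's inequality.

Next, put $L=\log(4/\beta)>1$. By Lemma A.1 and three applications of Lemma A.2, the following hold together with probability at least $1-\beta$:

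$$
\begin{aligned}
n\,\mathrm{Mis}(\pi^{\rm in})&\le2(d+L), &\qquad M&\le2n\,\mathrm{Mis}(\pi^{\rm in})+L,\\
n\,\mathrm{Mis}(\hat\pi)&\le8M+2L, & n\,\mathrm{Reg}(\hat\pi)&\le2\sqrt{3M}+2L .
\end{aligned}
$$

The first line gives $M\le4d+5L$. Substituting into the second yields $n\,\mathrm{Mis}(\hat\pi)\le32d+42L$ and

$$n\,\mathrm{Reg}(\hat\pi)\le2\sqrt{12d}+2\sqrt{15L}+2L\le7\sqrt d+10L.\qquad∎$$

### B.2 Proof of Theorem 2.3

Draw $T+1$ demonstrations. Let $\mathcal C$ be their consistency set, and let $\mathcal C_{-i}$ be the one obtained without demonstration $i$. Denote the Gaussian centroids of these cones by $m$ and $m_{-i}$.

Contexts with one action impose no constraint and cause no regret. For every other $i$, let $g_i$ be the feature of the expert's action minus that of the alternative, and let $u_i=g_i/\|g_i\|$. Uniqueness and Assumption 1 give

$$0<\langle\theta^\star,g_i\rangle\le\langle\theta^\star,u_i\rangle.$$

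In particular, all the cones have nonempty interior.

Let $I=\{i:\langle m_{-i},u_i\rangle\le0\}$. The greedy policy of $m_{-i}$ can err at $s_i$ only if $i\in I$. By exchangeability,

$$\mathbb E\,\mathrm{Reg}\big(a_{\hat\theta_T^{\rm G}}\big)\le\frac1{T+1}\,\mathbb E\sum_{i\in I}\langle\theta^\star,u_i\rangle. \tag{8}$$

Since $\langle m_{-i},u_j\rangle>0$ for $j\ne i$, the vectors $u_i$ with $i\in I$ are distinct.

Let $\varphi$ be the standard Gaussian density, and let $U$ be the set of distinct vectors among all the $u_i$. We have $\nabla\varphi(z)=-z\varphi(z)$, and the inward facet normals of $\mathcal C$ belong to $U$. The divergence theorem gives

$$m=\sum_{u\in U}\lambda_u\,u,\qquad\lambda_u:=\frac{\int_{\mathcal C\cap u^\perp}\varphi}{\int_{\mathcal C}\varphi}\ge0. \tag{9}$$

The numerator is a $(d-1)$-dimensional integral, which vanishes if $u$ does not define a facet.

Fix $i\in I$, and let $\rho(x)$ be the integral of $\varphi$ over the section $\mathcal C_{-i}\cap\{z:\langle z,u_i\rangle=x\}$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $e^{x^2/2}\rho(x)$ is log-concave. Moreover,

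$$\rho(0)=\int_{\mathcal C\cap u_i^\perp}\varphi,\qquad\int_0^\infty\rho=\int_{\mathcal C}\varphi>0,\qquad\int_{\mathbb R} x\rho(x)\,dx=\langle m_{-i},u_i\rangle\int_{\mathcal C_{-i}}\varphi\le0 .$$

Lemma A.3 therefore gives $\lambda_{u_i}\ge1/4$.

Because $\mathcal C$ is a cone, the event $\{Z\in\mathcal C\}$ is independent of $\|Z\|$. Hence $\|m\|\le\mathbb E\|Z\|\le\sqrt d$. Every term of (9) has nonnegative inner product with $\theta^\star$, so

$$\frac14\sum_{i\in I}\langle\theta^\star,u_i\rangle\le\langle\theta^\star,m\rangle\le\sqrt d .$$

Substituting into (8) completes the proof. ∎

### B.3 Proof of Proposition 2.4

The loss $\ell^{\rm sub}_\theta(s_t,a_t^\star)$ is $1$-Lipschitz in $\theta$ and vanishes on $\mathcal C_t$. Thus

$$V_{t+1,j}\subseteq\{\theta\in V_{t,j}:\ell^{\rm sub}_\theta(s_t,a_t^\star)\le\delta_j\}.$$

Whenever $a_t^\star$ fails level $j$, the volume at that level is multiplied by at most $5/6$. This volume starts at $(1+\delta_j)^d\operatorname{vol}\mathbb B$ and never falls below $\delta_j^d\operatorname{vol}\mathbb B$. Since $\log(6/5)>1/6$, the expert's action fails level $j$ in at most $6d\log(1+2^jd)$ rounds.

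We claim that $r_t\le2^{4-j}$ whenever $a_t^\star$ has rank $j$. This is trivial for $j=0$. If $j\ge1$, the played action $a_t$ has rank at least $j$, so both actions pass level $j-1$. Put

$$V=V_{t,j-1},\qquad g=\psi(s_t,a_t^\star)-\psi(s_t,a_t),\qquad A=\{\theta\in V:|\langle\theta,g\rangle|\le\delta_{j-1}\}.$$

As $\langle\theta,g\rangle$ is the difference of the two nonnegative losses, $\operatorname{vol}A\ge\frac23\operatorname{vol}V$.

Let $\lambda=1/(4d)$. The set $(1-\lambda)A+\lambda\theta^\star$ lies in $V$ and has volume $(1-\lambda)^d\operatorname{vol}A\ge\frac12\operatorname{vol}V$, so it meets $A$. Hence $\theta'=(1-\lambda)\theta+\lambda\theta^\star$ for some $\theta,\theta'\in A$. Taking inner products with $g$ gives $\lambda r_t\le2\delta_{j-1}$, which is the claim.

In each round $t$, the expert's action either fails the level equal to its rank or has rank $t$. Therefore

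$$R_T\le\sum_{j\ge0}2^{4-j}\cdot6d\,\big(\log(2d)+j\log2\big)+\sum_{t\ge1}2^{4-t}=192\,d\log(4d)+16.\qquad∎$$

### B.4 Proof of Proposition 3.1

Let $k=\min\{d,T\}$. Context $j\in[k]$ has features $\{\pm e_j/2\}$ and probability $1/(T+1)$. A context with one action takes the remaining mass. Let $\theta^\star=k^{-1/2}\sum_{j\le k}\sigma_je_j$, with independent uniform signs.

Context $j$ is absent from the sample with probability at least $e^{-1}$. On that event, the learner's action at $j$ is independent of $\sigma_j$, so its mean regret is $1/(2\sqrt k)$. Summing over $j$ gives an average regret of at least $\sqrt k/(2e(T+1))$. Some choice of signs attains at least this average. ∎

### B.5 Proof of Proposition 3.4

Use the family from Theorem 3.2(a) with $k=\lfloor(d-1)/2\rfloor$ and $p=1/k$. The derivation of (7) holds for any $p\le1/k$ and any sample size. At round $t\le k$, the learner has seen $t-1$ demonstrations, so

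$$\mathbb P(E_c)=(1-1/k)^{t-1}\ge e^{-1}.$$

By (7), the average of $\mathbb E\,r_t$ over the family is at least $1/(10e)$. The family does not depend on $t$, and regrets are nonnegative. Summing over $t\le\min\{k,T\}$ and choosing an instance that attains at least the average proves the claim. ∎
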